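\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On fixed-rank Nonnegative Matrix Factorizations\\ in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computing a best nonnegative rank-$2$ approximation in the Frobenius norm is strongly NP-hard. We show that the choice of norm is essential. In the spectral norm, the problem has a deterministic fully polynomial-time approximation scheme for every fixed rank $r$, with relative error and with no assumption on the input. The scheme rests on a parametrization of all factorizations below a given error by convex sets that depend on $O(r^2)$ parameters. It extends to symmetric and three way factorizations, and it yields one polynomial-size list of factorizations containing a nearly optimal one for each unitarily invariant norm. We also prove two lower bounds for every fixed $r\ge2$, assuming $\mathrm P\ne\mathrm{NP}$: the running time cannot be polynomial in the number of correct digits, and no other Schatten norm admits a fully polynomial scheme.
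\end{abstract}

\section{Introduction}

We write $N\ge0$ when all entries of a real matrix $N$ are nonnegative, and we use $\prec$ and $\preceq$ for the Loewner order on symmetric matrices. The $m\times n$ matrices of \emph{nonnegative rank} at most $r$ form the closed set
\[
\cN_r:=\{LR^\top:\ 0\le L\in\R^{m\times r},\ 0\le R\in\R^{n\times r}\}.
\]
Given $N$ and a matrix norm, the approximate \emph{Nonnegative Matrix Factorization} (NMF) problem asks for the factors of an element of $\cN_r$ nearest to $N$; see \cite{Gillis} for its many applications. Without sign constraints the norm hardly matters, as the truncated Singular Value Decomposition (SVD) is optimal in all unitarily invariant norms. By the Perron--Frobenius theorem, this remains true for NMF when $N\ge0$ and $r=1$.

The case $r=2$ was studied by Lindy, Noferini and Van Dooren \cite{LNV}. A nonnegative matrix of rank $2$ always belongs to $\cN_2$ \cite{Thomas}. They parametrized all its factorizations by two angles and derived from this an effective heuristic for the approximate problem. They also recorded the question of whether that problem, in the Frobenius norm, is NP-hard. Vandaele \cite{Vandaele} has since proved that it is strongly NP-hard, and he reports a concurrent proof of NP-hardness posted by Colbrook. In that norm, then, one cannot expect to come within a factor $1+\eps$ of the optimum in time polynomial in the input size and in $1/\eps$. An algorithm that does so is called a \emph{fully polynomial-time approximation scheme} (FPTAS).

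Among positive results, membership in $\cN_r$ can be decided in polynomial time for fixed $r$ \cite{AGKM}, with exponent $O(r^2)$ \cite{Moitra}, although it is NP-hard when $r$ is part of the input \cite{Vavasis09}. For the approximate problem, Arora, Ge, Kannan and Moitra \cite{AGKM} reach a Frobenius error $O(r^{1/4}\sqrt\eps)\|N\|_F$ when the optimum is at most $\eps\|N\|_F$. Bhaskara et al.\ \cite{BMPVW} give a relative error scheme for the different problem of projective NMF, at a cost exponential in $1/\eps$.

In this paper the error is measured in the spectral norm, and we set
\[
\delta_r(N):=\min_{X\in\cN_r}\|N-X\|_2 .
\]
For noisy data this is often the more informative measure \cite{Musco}: if the leading $r$ singular values carry only a small part of $\|N\|_F^2$, then even $X=0$ is nearly optimal in the Frobenius norm. We know of no earlier approximation scheme for $\delta_r(N)$, even for $r=2$. We prove the following.
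\begin{enumerate}
\item For every fixed $r$, NMF in the spectral norm has an FPTAS (Theorem~\ref{th:main}). No separability, spectral gap or conditioning is assumed, and the exponent is $O(r^2)$, as for the exact problem.
\item For fixed $r$ and $\eps$, one can compute in polynomial time a list of NMFs that contains, for each unitarily invariant norm, a solution within a factor $1+\eps$ of the optimum (Theorem~\ref{th:list}).
\item Let $r\ge2$ be fixed and assume $\mathrm P\neq\mathrm{NP}$. Then $1/\eps$ cannot be replaced by $\log(1/\eps)$ in the first result (Theorem~\ref{th:weak}), and \emph{the Schatten $p$-norm admits an FPTAS if and only if $p=\infty$} (Theorem~\ref{th:schatten}).
\end{enumerate}

Matrices are denoted by uppercase letters and vectors by bold lowercase letters. An inequality between a matrix and a scalar is meant entrywise. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, continued by zeros, and the Schatten norm $\|Y\|_{(p)}$ is their $\ell_p$ norm. Inputs and outputs of algorithms are rational, time is counted in bit operations, and $b\ge mn$ is the bit size of $N$. The tolerances $\eps$ and $\eta$ are reciprocals of positive integers. Our algorithms do not need $N\ge0$, while all our hard instances satisfy it.

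Section~\ref{sec:convex} exhibits the convexity hidden in the problem. Section~\ref{sec:qmi} turns it into an algorithm for a class of quadratic matrix inequalities, which Section~\ref{sec:nmf} applies to NMF and its variants. The lower bounds are proved in Section~\ref{sec:hard}, and Section~\ref{sec:end} lists some open questions.

\section{A convex parametrization of approximate NMFs}\label{sec:convex}

Once the tail of the SVD is moved to the other side of the inequality, a bound on $\|N-LR^\top\|_2$ says that an indefinite matrix of low rank is dominated by a positive definite one. Lemma~\ref{lem:majorant} shows that a semidefinite matrix of low rank can always be placed between them. It is an elementary multiplier statement of a kind familiar in robust control \cite{Scherer}.

\begin{lemma}\label{lem:majorant}
Let $W\in\R^{d\times q}$, $J=J^\top\in\R^{q\times q}$ and $D\succ0$. Then $WJW^\top\prec D$ if and only if there is an invertible $A\in\R^{q\times q}$ such that
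\[
J\prec AA^\top\qquad\text{and}\qquad (WA)(WA)^\top\prec D .
\]
\end{lemma}
\begin{proof}
The conditions are clearly sufficient. Conversely, suppose $WJW^\top\prec D$ and let $C:=W^\top D^{-1}W\succeq0$. The matrices $D^{-1/2}WJW^\top D^{-1/2}$, $JC$ and $C^{1/2}JC^{1/2}$ have the same nonzero eigenvalues, so $C^{1/2}JC^{1/2}\prec I$. By continuity, this remains true when $C$ is replaced by $C+tI$ for a small $t>0$. Hence $A:=(C+tI)^{-1/2}$ satisfies $J\prec AA^\top$. Moreover, $\|D^{-1/2}WA\|_2^2=\|ACA\|_2<1$.
\end{proof}

For a rectangular matrix $Y$, define
\[
H(Y):=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\qquad\text{so that}\qquad\lambda_{\max}(H(Y))=\|H(Y)\|_2=\|Y\|_2 .
\]

\begin{theorem}\label{th:param}
Let $N=FG^\top+E$, where $F$ and $G$ have $r$ columns, and let $\gamma>\|E\|_2$. Put
\begin{equation}\label{eq:WJD}
W(L,R):=[F\ \ L]\oplus[G\ \ R],\qquad J:=H(I_r\oplus-I_r),\qquad D:=\gamma I-H(E)\succ0 .
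\end{equation}
The set of pairs $L,R\ge0$ with $\|N-LR^\top\|_2<\gamma$ is the union of the convex sets
\[
\{(L,R):\ L,R\ge0,\ \|D^{-1/2}W(L,R)A\|_2<1\}
\]
over all invertible $A\in\R^{4r\times4r}$ with $J\prec AA^\top$.
\end{theorem}
\begin{proof}
We have $WJW^\top=H(FG^\top-LR^\top)$. Therefore $H(N-LR^\top)\prec\gamma I$ is equivalent to $WJW^\top\prec D$, and Lemma~\ref{lem:majorant} applies. The sets are convex because $W(L,R)$ is affine in $(L,R)$.
\end{proof}

If $FG^\top$ is the truncated SVD, then $\|E\|_2=\sigma_{r+1}(N)\le\delta_r(N)$. Theorem~\ref{th:param} thus covers every level $\gamma$ below which a factorization exists. For a given $A$, the problem is convex in $L$ and $R$ \emph{jointly}.

\section{Low-rank quadratic matrix inequalities}\label{sec:qmi}

A problem with few nonconvex parameters is usually treated by putting a grid on them, as in Vavasis's scheme for indefinite quadratic programs \cite{Vavasis92}. A grid does not suffice here. The matrix $A$ ranges over an unbounded set, and the precision it needs depends on $\sigma_1(N)/\gamma$, which may be exponentially large. On the other hand, $WA$ is bounded, and each of its rows ranges independently over a polytope of small dimension. We therefore discretize these polytopes. The use of Cramer's rule and of sign patterns in $O(r^2)$ variables follows the algorithms for exact NMF in \cite{AGKM,Moitra}.

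We need three standard tools.
\begin{itemize}
\item[(T1)] Given $s$ nonzero rational polynomials of degree at most $g$, with $g\ge2$, in $\kappa$ variables, one can compute a finite set of rational points realizing every vector of nonzero signs that the polynomials attain on $\R^\kappa$. The time is $(sg)^{O(\kappa)}$ times a polynomial in the size of the coefficients. Moreover, when the total number of variables is fixed, quantifier elimination over $\R$ takes polynomial time \cite{BPR}.
\item[(T2)] Suppose a convex function can be evaluated to any precision in polynomial time, and has a Lipschitz constant of polynomial bit size near a given rational box. Then a point of the box that minimizes it up to an additive error $\eps$ can be found in time polynomial in the input size and $\log(1/\eps)$ \cite[Section 4.3]{GLS}.
\item[(T3)] Rational $F,G$ with $r$ columns and $\|N-FG^\top\|_2\le\sigma_{r+1}(N)+\eta$ can be computed in time polynomial in $b$, $r$ and $\log(1/\eta)$, by approximating the SVD; see, e.g., \cite{PanChen}. For symmetric $N$ one may take $G=FS$ with $S$ diagonal.
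\end{itemize}

A \emph{template} $\cW\subseteq\R^{d\times q}$ is a set of matrices defined by declaring each entry to be a prescribed rational number, or nonnegative, or unrestricted. We write $\cW_i\subseteq\R^q$ for the set of allowed $i$-th rows.

\begin{theorem}\label{th:qmi}
Let $\cW\subseteq\R^{d\times q}$ be a template. For $s=1,2$, let $D_s$ be rational with $0\prec D_s\preceq I$, and let $J_s(\bmu)$ be a symmetric $q\times q$ matrix depending affinely, with rational coefficients, on $\bmu\in\R^h$, where $0\le h\le q^2$. There is an algorithm that either fails or returns $W\in\cW$ and $\bmu\ge0$ with
\begin{equation}\label{eq:out}
WJ_s(\bmu)W^\top\preceq D_s+\eps I,\qquad s=1,2.
\end{equation}
It does not fail if there exist real $W^*\in\cW$ and $\bmu^*\ge0$ with
\begin{equation}\label{eq:in}
W^*J_s(\bmu^*)W^{*\top}\prec D_s,\qquad s=1,2.
\end{equation}
Its running time is $(2^qd/\eps)^{O(q^2)}$ times a fixed polynomial in the input size.
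\end{theorem}

We collect two $q\times q$ matrices and a vector in a parameter $\theta=(A_1,A_2,\bmu)\in\R^{2q^2+h}$, and write $A:=[A_1\ \ A_2]$. Call $\theta$ \emph{admissible} if $\bmu>0$ and, for $s=1,2$, the matrix $A_s$ is invertible and $J_s(\bmu)\prec A_sA_s^\top$. For admissible $\theta$, the sets
\[
\cP_i(\theta):=\{\vv w\in\cW_i:\ \|A^\top\vv w\|_\infty\le1\},\qquad i=1,\dots,d,
\]
are polytopes, possibly empty.

\begin{lemma}\label{lem:cover}
Let $\ell$ be a positive integer. In time $(2^qd\ell)^{O(q^2)}$ times a fixed polynomial in the input size, one can compute a finite set $\Theta$ of admissible parameters with the following property. Every nonempty open set of admissible parameters contains a point $\theta^*$, with matrix $A^*$, for which some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:cover}
\forall i\quad\forall\vv w^*\in\cP_i(\theta^*)\quad\exists\vv w\in\cP_i(\theta):\qquad\|A^\top\vv w-A^{*\top}\vv w^*\|_\infty\le1/\ell .
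\end{equation}
\end{lemma}
\begin{proof}
The polytope $\cP_i(\theta)$ is defined by at most $6q$ inequalities $\vv c(\theta)^\top\vv w\le c_0$, with $\vv c$ affine in $\theta$. For each choice $\beta$ of $q$ of them, consider the corresponding square linear system and its determinant $\Delta_{i\beta}(\theta)$. If the determinant is nonzero, Cramer's rule gives the solution as $\vv v_{i\beta}=\vv p_{i\beta}/\Delta_{i\beta}$, where $\vv p_{i\beta}$ is polynomial in $\theta$. Consider the following polynomials in $\theta$:
\begin{itemize}
\item[(a)] the entries of $\bmu$, and for $s=1,2$, $\det A_s$ and the leading principal minors of $A_sA_s^\top-J_s(\bmu)$;
\item[(b)] for all $i,\beta$, the determinant $\Delta_{i\beta}$ and, for each inequality of $\cP_i$, the polynomial $c_0\Delta_{i\beta}-\vv c^\top\vv p_{i\beta}$;
\item[(c)] for all $i,\beta$ and $j=-\ell,\dots,\ell$, each entry of $A^\top\vv p_{i\beta}$ minus $(j/\ell)\Delta_{i\beta}$.
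\end{itemize}
There are $2^{O(q)}d\ell$ of them, of degree $O(q)$, in at most $3q^2$ variables. Apply (T1) to those that are not identically zero, and let $\Theta$ be the set of admissible sample points.

A nonempty open set contains a point $\theta^*$ at which none of the nonzero polynomials vanishes. Let $\theta$ be a sample point at which all the polynomials have the same signs as at $\theta^*$. By (a), if $\theta^*$ is admissible then so is $\theta$.

Every vertex of $\cP_i(\theta^*)$ equals $\vv v_{i\beta}(\theta^*)$ for some $\beta$. By (b), the point $\vv v_{i\beta}(\theta)$ is defined and belongs to $\cP_i(\theta)$. Corresponding entries of $A^\top\vv v_{i\beta}(\theta)$ and $A^{*\top}\vv v_{i\beta}(\theta^*)$ lie in $[-1,1]$, and by (c) they compare in the same way with every $j/\ell$. They therefore differ by at most $1/\ell$. This proves \eqref{eq:cover} when $\vv w^*$ is a vertex, and the general case follows by taking convex combinations.
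\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qmi}]
For admissible $\theta$, let
\[
f_\theta(W):=\max_{s=1,2}\lambda_{\max}\big(WA_sA_s^\top W^\top-D_s\big)
=\max_{s=1,2}\ \max_{\|\vv x\|_2=1}\big(\|A_s^\top W^\top\vv x\|_2^2-\vv x^\top D_s\vv x\big).
\]
This is a convex function of $W$. The algorithm has three steps.
\begin{enumerate}
\item Compute the set $\Theta$ of Lemma~\ref{lem:cover} for $\ell:=6dq/\eps$.
\item For each $\theta\in\Theta$, use (T2) to minimize $f_\theta$, up to $\eps/2$, over those $W\in\cW$ whose non-prescribed entries have modulus at most $\sum_{i,j}|(A_1^{-1})_{ij}|$.
\item If some result satisfies $f_\theta(W)\le\eps$, return it with the vector $\bmu$ of $\theta$. Otherwise fail.
\end{enumerate}
The test in the last step is an exact semidefiniteness test, and the total cost is as stated. Any output satisfies \eqref{eq:out}, because $J_s(\bmu)\prec A_sA_s^\top$.

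Suppose now that \eqref{eq:in} holds. After a small perturbation we may assume $\bmu^*>0$. The admissible parameters with $f_\theta(W^*)<0$ form an open set, which is nonempty by Lemma~\ref{lem:majorant}. Take $\theta^*$ in this set and $\theta\in\Theta$ as in Lemma~\ref{lem:cover}. The matrices $T_s^*:=W^*A_s^*$ satisfy $T_s^*T_s^{*\top}\prec D_s\preceq I$, so the $i$-th row of $W^*$ lies in $\cP_i(\theta^*)$. Applying \eqref{eq:cover} to each row gives $W\in\cW$ such that $T_s:=WA_s$ satisfies
\[
\|T_s-T_s^*\|_2\le\sqrt{dq}/\ell\le\eps/6 .
\]
Since $\|T_s^*\|_2\le1$, it follows that $\|T_sT_s^\top-T_s^*T_s^{*\top}\|_2\le\eps/2$, and hence $f_\theta(W)\le\eps/2$. The entries of $T_1$ lie in $[-1,1]$, so $W=T_1A_1^{-1}$ belongs to the box of the second step. The algorithm therefore does not fail.
\end{proof}

\section{Approximate rank-$r$ NMF}\label{sec:nmf}

\subsection{The approximation scheme}

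Theorem~\ref{th:qmi} lets us control any fixed number $k$ of singular values of the residual. The spectral norm needs only the case $k=1$, where the matrices $U,V,\Lambda$ in the next proof are empty.

\begin{prop}\label{prop:profile}
Let $\gamma_1\ge\dots\ge\gamma_k>0$ be rational, and put $r':=r+k-1$. There is an algorithm that either fails or returns $L,R\ge0$ with $r$ columns such that
\[
\sigma_j(N-LR^\top)\le(1+5\eps)\gamma_j,\qquad j=1,\dots,k.
\]
It does not fail if some $X^*\in\cN_r$ satisfies $\sigma_j(N-X^*)\le\gamma_j$ for all $j\le k$. Its running time is $(2^{r'}(m+n)/\eps)^{O(r'^2)}$ times a fixed polynomial in the input size.
\end{prop}
\begin{proof}
Let $\gamma:=\gamma_k$ and $\Lambda:=\mathrm{diag}(\gamma_1-\gamma,\dots,\gamma_{k-1}-\gamma)$. By (T3), write $N=FG^\top+E$, where $F,G$ have $r'$ columns and $\|E\|_2\le\sigma_{r+k}(N)+\eps\gamma/2$. We fail unless $\|E\|_2<(1+\eps)\gamma$. If $X^*$ exists, this test is passed, since $\sigma_{r+k}(N)\le\sigma_k(N-X^*)\le\gamma$ by Weyl's inequality.

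Consider the template $W=[F\ \ L\ \ U]\oplus[G\ \ R\ \ V]$, where $L,R$ are nonnegative and $U,V$ are unrestricted with $k-1$ columns. It has $d=m+n$ and $q=4r'$. Apply Theorem~\ref{th:qmi} to the inequalities
\begin{align}
\tfrac1{4\gamma}H(FG^\top-LR^\top-U\Lambda V^\top)&\prec\tfrac1{4\gamma}\big((1+\eps)\gamma I-H(E)\big),\label{eq:first}\\
\tfrac12\,(UU^\top\oplus VV^\top)&\prec\tfrac12(1+\eps)I.\label{eq:second}
\end{align}
The left sides have the form $WJ_sW^\top$ with constant $J_s$, and the right sides satisfy $0\prec D_s\preceq I$.

Suppose that $X^*=LR^\top$ exists, and let $N-X^*=\sum_js_j\vv u_j\vv v_j^\top$ be an SVD, continued by zero terms if necessary. For $j<k$ we can write $\max(s_j-\gamma,0)=c_j\Lambda_{jj}$ with $c_j\in[0,1]$. Let $U$ and $V$ have columns $c_j\vv u_j$ and $\vv v_j$. Then $\|U\|_2,\|V\|_2\le1$ and $\|N-X^*-U\Lambda V^\top\|_2\le\gamma$. Thus \eqref{eq:first} and \eqref{eq:second} hold, and the algorithm does not fail.

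By \eqref{eq:out}, any output satisfies $\|N-LR^\top-U\Lambda V^\top\|_2\le(1+5\eps)\gamma$ and $\|U\|_2^2,\|V\|_2^2\le1+3\eps$. Consequently, for $j\le k$,
\[
\sigma_j(N-LR^\top)\le(1+5\eps)\gamma+(1+3\eps)(\gamma_j-\gamma)\le(1+5\eps)\gamma_j.\qedhere
\]
\end{proof}

To obtain a purely relative error, we need to know that a nonzero optimum is not too small.

\begin{lemma}\label{lem:gap}
For every $r$ there is a polynomial $\pi$ such that $\delta_r(N)\ge2^{-\pi(b)}$ for all rational $N\notin\cN_r$.
\end{lemma}
\begin{proof}
If $\rank N>r$, then $\delta_r(N)\ge\sigma_{r+1}(N)$. This is at least the smallest singular value of a nonsingular submatrix of order $r+1$, whose inverse has polynomial bit size.

Otherwise, $N=FG^\top$ for rational $F,G$ of polynomial size with $r$ columns. Take the template and the matrix $J$ of \eqref{eq:WJD}, with $E=0$. Let $\mathcal T$ be the set of real $t$ such that
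\[
\exists A:\qquad \det A\ne0,\quad J\prec AA^\top,\quad\text{and for each $i$}\quad\exists\vv w\in\cW_i:\ \|A^\top\vv w\|_2^2<t .
\]
By Theorem~\ref{th:param}, every $t>\delta_r(N)$ belongs to $\mathcal T$. Conversely, $t\in\mathcal T$ gives a matrix $W$ with $\|WA\|_F^2<(m+n)t$, whence $\delta_r(N)<(m+n)t$. Therefore $0<\inf\mathcal T\le\delta_r(N)$.

Eliminate the $m+n$ inner quantifiers separately, and then eliminate $A$. Each elimination involves a fixed number of variables, so by (T1) the set $\mathcal T$ is described by univariate integer polynomials of polynomial size. Its infimum is a positive root of a nonzero one among them, and Cauchy's bound on roots concludes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Given a rational $m\times n$ matrix $N$ of bit size $b$, a rank $r$ and tolerances $\eps,\eta$, one can deterministically compute $L,R\ge0$ with $r$ columns such that
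\[
\|N-LR^\top\|_2\le(1+\eps)\,\delta_r(N)+\eta
\]
in time
\[
\big(2^r(m+n)/\eps\big)^{O(r^2)}\,\big(b+\log(1/\eta)\big)^{O(1)} .
\]
If $r$ is fixed and $N\notin\cN_r$, the error $(1+\eps)\delta_r(N)$ is achieved in time polynomial in $b$ and $1/\eps$.
\end{theorem}
\begin{proof}
Let $\mathcal G$ consist of the numbers $\frac\eta6(1+\eps)^i$, $i=0,1,\dots$, up to the first that exceeds $\sum_{i,j}|N_{ij}|$. The number of these points and their bit sizes are polynomial in $b$, $1/\eps$ and $\log(1/\eta)$. If $0\le s\le\sum_{i,j}|N_{ij}|$, then the least $\gamma\in\mathcal G$ with $\gamma>s$ is at most $\max\{\eta/6,(1+\eps)s\}$, so
\begin{equation}\label{eq:grid}
(1+5\eps)\gamma\le(1+11\eps)s+\eta .
\end{equation}
Run Proposition~\ref{prop:profile} with $k=1$ for each $\gamma\in\mathcal G$, and keep the output for the least $\gamma$ that succeeds. By \eqref{eq:grid} with $s=\delta_r(N)$, its error is at most $(1+11\eps)\delta_r(N)+\eta$. Rescaling $\eps$ gives the first statement. For the second, take $\eta=\eps2^{-\pi(b)}$, use Lemma~\ref{lem:gap}, and rescale again.
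\end{proof}

\begin{remark}\rm
The case $N\in\cN_r$ is exact NMF, and is solved in polynomial time by \cite{Moitra}. There the term $\eta$ is in general unavoidable for rational output, since exact factors may have to be irrational \cite{CKMSW}. For $r=2$ even this exception disappears: two extreme columns of $N\in\cN_2$ give a rational factorization.
\end{remark}

\subsection{Symmetric and three way factorizations}

For symmetric input, the applications to graphs described in \cite{LNV} call for approximations $LL^\top$ or $LML^\top$. The parameter $\bmu$ of Theorem~\ref{th:qmi} accounts for the middle factor.

\begin{theorem}\label{th:sym}
If $N$ is symmetric, the first statement of Theorem~\ref{th:main} also holds for approximations $LL^\top$, and for approximations $LML^\top$, where $0\le L\in\R^{n\times r}$ and $0\le M=M^\top\in\R^{r\times r}$. In each case $\delta_r(N)$ is replaced by the infimum of the error over that class.
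\end{theorem}
\begin{proof}
For $\gamma\in\mathcal G$, use (T3) to write $N=FSF^\top+E$ with $\|E\|_2\le\sigma_{r+1}(N)+\eps\gamma/2$, and discard $\gamma$ unless $\|E\|_2<(1+\eps)\gamma$. Apply Theorem~\ref{th:qmi} to the template $W=[F\ \ L]$ and the two inequalities
\[
\pm\tfrac1{4\gamma}\,W(S\oplus-M)W^\top\prec\tfrac1{4\gamma}\big((1+\eps)\gamma I\mp E\big).
\]
Here either $M=I_r$, or $\bmu$ lists the entries of $M$ on and above the diagonal. Together, the inequalities say that $\|N-LML^\top\|_2<(1+\eps)\gamma$. Every $\gamma$ above the infimum therefore succeeds, and any output has error at most $(1+5\eps)\gamma$. We conclude by \eqref{eq:grid}.
\end{proof}

\subsection{All unitarily invariant norms}

Two residuals differ by a matrix of rank at most $2r$, so their singular values interlace up to a shift by $2r$ places. It is therefore enough to control the leading ones.

\begin{theorem}\label{th:list}
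Fix $r$ and $k\ge2r$. Given a rational $N\notin\cN_r$ and $\eps$, one can compute, in time polynomial in $b$ and $1/\eps$, a list $\mathcal L\subset\cN_r$ of matrices in factored form such that
\[
\min_{X\in\mathcal L}\ui{N-X}\le\Big(1+\eps+\frac{2r}k\Big)\min_{X\in\cN_r}\ui{N-X}
\]
for every unitarily invariant norm. The term $2r/k$ can be omitted for norms that depend only on the $k$ largest singular values.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap}, choose $\eta$ of polynomial size with $k\eta\le\eps\delta_r(N)$. Let $\mathcal L$ collect the outputs of Proposition~\ref{prop:profile} for all nonincreasing $k$-tuples in $\mathcal G$.

Normalize the norm so that it equals $\sigma_1$ on matrices of rank one. Let $X^*$ be a minimizer and $s_j:=\sigma_j(N-X^*)$. Then
\[
\delta_r(N)\le s_1\le\ui{N-X^*}\le\ui N\le\textstyle\sum_{i,j}|N_{ij}| .
\]
By \eqref{eq:grid}, there is $X\in\mathcal L$ for which $a_j:=\sigma_j(N-X)\le(1+11\eps)s_j+\eta$ for all $j\le k$. Hence
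\begin{equation}\label{eq:fan}
\sum_{j\le i}a_j\le(1+12\eps)\sum_{j\le i}s_j,\qquad i\le k .
\end{equation}
For $j>k$, Weyl's inequality gives $a_j\le s_{j-2r}$. Thus, for $i>k$,
\[
\sum_{j=k+1}^ia_j\le\sum_{j=k-2r+1}^ks_j+\sum_{j=k+1}^is_j\le\frac{2r}k\sum_{j\le k}s_j+\sum_{j=k+1}^is_j .
\]
So \eqref{eq:fan} holds for all $i$ with the factor $1+12\eps+2r/k$, and Fan's dominance theorem \cite[Theorem IV.2.2]{Bhatia} gives the result after rescaling $\eps$. For the last statement, apply the dominance theorem to the sequences truncated after $k$ terms, using only \eqref{eq:fan}.
\end{proof}

Taking $k=2r/\eps$ gives a polynomial-time approximation scheme in each unitarily invariant norm that can be evaluated efficiently. For a Ky Fan norm of fixed order, the scheme is fully polynomial.

\section{Lower bounds}\label{sec:hard}

Both reductions below are made for rank $2$. The next lemma transfers them to higher rank.

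\begin{lemma}\label{lem:pad}
Fix $r\ge2$ and $p\in[1,\infty]$. Let $N\ge0$ be nonzero and rational, and let $\omega\in\,]0,1[$ be rational. With one call to an algorithm that solves rank-$r$ NMF in the norm $\|\cdot\|_{(p)}$ within a factor $1+\omega$, one can compute in polynomial time a matrix $X$ with
\[
\rank X\le2,\qquad X\ge-\omega,\qquad\|N-X\|_{(p)}\le(1+\omega)\min_{Y\in\cN_2}\|N-Y\|_{(p)}+\omega .
\]
\end{lemma}
\begin{proof}
This is trivial for $r=2$. Otherwise let $c:=2\sum_{i,j}N_{ij}$, $\lambda:=c+mnc^2/\omega$ and $N':=N\oplus\lambda I_{r-2}$. The optimal rank-$r$ error for $N'$ is at most the optimal rank-$2$ error for $N$, which is at most $c/2$. The output $X'$ for $N'$ therefore satisfies $\|N'-X'\|_2\le c$. Partition $X'$ in the same way as $N'$. The Schur complement $X:=X'_{11}-X'_{12}(X'_{22})^{-1}X'_{21}$ has rank at most $2$, and
\[
\|X-X'_{11}\|_2\le c^2/(\lambda-c)=\omega/(mn).
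\]
It remains to note that $X'_{11}\ge0$ and $\|N-X'_{11}\|_{(p)}\le\|N'-X'\|_{(p)}$.
\end{proof}

\subsection{High accuracy in the spectral norm}

Nonnegativity of a rank-$2$ matrix with positive dominant singular vectors takes the form $\vv y\vv z^\top\ge-1$ \cite[Lemma 2.3]{LNV}. We first show that this condition is hard to satisfy when $\vv y$ and $\vv z$ vary in affine spaces. The first half of the proof is a version of the constructions of Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}.

\begin{lemma}\label{lem:bilinear}
From an instance of \textsc{Subset Sum} one can compute, in polynomial time, rational affine subspaces $\cY,\cZ\subset\R^\nu$, with $\dim\cY=1$ and $\nu\ge4$, and a rational $\eta_0>0$, with the following properties.
\begin{enumerate}
\item If the instance is solvable, then $\vv y\vv z^\top\ge-1$ for some $\vv y\in\cY$, $\vv z\in\cZ$ with entries in $[-3,3]$.
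\item If it is not, then no $\vv y\in\cY$, $\vv z\in\cZ$ satisfy $\vv y\vv z^\top\ge-1-\eta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The instance asks for a binary solution of $\sum_{k=1}^nw_kx_k=w_0$, where the $w_k$ are positive integers and $w_0\le\sum_{k\ge1}w_k$. Define linear forms in $\bxi=(\vv x,\vv v)\in\R^{2n}$ by $s_{n+1}=t_{n+1}=0$ and
\[
s_k:=(4x_k+s_{k+1})/5,\qquad t_k:=(8x_k+8v_k+t_{k+1})/25 .
\]
Let $\cP$ be the nonempty polytope given by $\sum_kw_kx_k=w_0$ and
\[
0\le x_k\le1,\qquad\max\{x_k,\ 2x_k+s_{k+1}-1\}\le v_k\le2 .
\]
On $\cP$ we have $0\le s_k\le1$ and $v_k\ge x_k(x_k+s_{k+1})$. For the latter, use the first lower bound on $v_k$ if $x_k+s_{k+1}\le1$, and the second otherwise. If $x_k\in\{0,1\}$, the value $v_k=x_k(x_k+s_{k+1})$ is allowed. The identity
\[
25(t_k-s_k^2)=8x_k(1-x_k)+8\big(v_k-x_k(x_k+s_{k+1})\big)+(t_{k+1}-s_{k+1}^2)
\]
now shows that $\min_\cP(t_1-s_1^2)$ is zero if the instance is solvable, and positive otherwise. A concave function attains its minimum at a vertex, and vertices have polynomial size. So in the second case the minimum is at least $2\zeta$, for a computable $\zeta\in\,]0,1]$ of polynomial size. Put $s:=s_1$ and $t:=t_1-\zeta$.

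Write $\cP=\{\bxi:g_j(\bxi)\ge0\ \forall j\}$, with affine $g_j$ scaled so that $g_j\le1$ on $\cP$, and let $g:=\max\{0,\max_j(-g_j)\}$. By Hoffman's bound, the distance from $\bxi$ to $\cP$ is at most $g(\bxi)$ times a constant of polynomial bit size \cite[Chapter 10]{Schrijver}. We can therefore compute an integer $C\ge1$ of polynomial size such that
\begin{equation}\label{eq:hoffman}
g\le8\quad\Longrightarrow\quad|s|,|t|\le C\ \text{ and }\ t-s^2\ge\min_\cP(t-s^2)-Cg .
\end{equation}
Let $\kappa:=\zeta/(4C)$, $\eta_0:=\kappa^2\zeta/9$ and $z_\pm:=2\pm\kappa s+\kappa^2t/2$. When $g\le8$ we have $z_\pm\in[\frac32,\frac52]$, and in all cases
\begin{equation}\label{eq:hyperbola}
(z_+-1)(z_--1)=1+\kappa^2(t-s^2)+\kappa^4t^2/4 .
\end{equation}
Define
\begin{align*}
\cY&:=\{(\tau,\ \tau-1,\ \tfrac13,\ -\tfrac13,\ 0,\dots,0):\ \tau\in\R\},\\
\cZ&:=\{(z_+,\ -z_-,\ z_+-g_1,\ z_+-g_2,\ \dots):\ \bxi\in\R^{2n}\}.
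\end{align*}

If the instance is solvable, take $\bxi\in\cP$ with $t-s^2=-\zeta$. Since $\kappa^2t^2/4\le\zeta$, equation \eqref{eq:hyperbola} gives $z_+z_-\le z_++z_-$. All entries of $\vv z$ lie in $[-z_-,z_+]$, so the choice $\tau=z_+/(z_++z_-)$ gives $\vv y\vv z^\top\ge-1$.

Suppose instead that the instance is unsolvable and $\vv y\vv z^\top\ge-1-\eta_0$. The entries $\pm\frac13$ force $\|\vv z\|_\infty\le4$, so $g\le8$. The number $\beta:=z_++g$ is an entry of $\vv z$. Hence $\tau z_-\le1+\eta_0$ and $(1-\tau)\beta\le1+\eta_0$. Multiplying by $\beta$ and $z_-$ respectively and adding, we get $\beta z_-\le(1+\eta_0)(\beta+z_-)$. Therefore $(\beta-1)(z_--1)\le1+8\eta_0$. However, \eqref{eq:hoffman} and \eqref{eq:hyperbola} give
\[
(\beta-1)(z_--1)\ge1+\kappa^2(\zeta-Cg)+g/2\ge1+9\eta_0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:weak}
It is NP-hard to decide whether a rational $N\ge0$ satisfies $\delta_2(N)=\sigma_3(N)$. Moreover, let $r\ge2$ be fixed. Unless $\mathrm P=\mathrm{NP}$, rank-$r$ NMF in the spectral norm cannot be solved within a factor $1+\eps$ in time polynomial in $b$ and $\log(1/\eps)$.
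\end{theorem}
\begin{proof}
Take $\cY,\cZ,\eta_0$ from Lemma~\ref{lem:bilinear}. Let $\widehat\cY\subset\R^{1+\nu}$ be the span of the vectors $\hat{\vv y}:=(1,\vv y)$ with $\vv y\in\cY$, and define $\widehat\cZ$ in the same way. By linear programming, look for a matrix $Z=(Z_{ij})_{i,j=0}^\nu$ with columns in $\widehat\cY$ and rows in $\widehat\cZ$, such that $Z_{00}=1$ and $Z_{ij}\ge-1$ for $i,j\ge1$. A solvable instance provides such a matrix, namely $\hat{\vv y}\hat{\vv z}^\top$. If there is none, the instance is thus decided, so we assume that $Z$ has been found.

In this proof, $O(\cdot)$ hides factors polynomial in $\nu$ and $\max|Z_{ij}|$. We take an integer $K$ larger than a suitable fixed polynomial in these quantities and $1/\eta_0$. It has polynomial bit size.

\emph{Construction.} Let $h:=\nu+2$, let $\vv 1_j\in\R^j$ be the vector of ones, and put
\[
\vv a_0:=\begin{bmatrix}K^3\\K^3\\K^{-2}\vv 1_\nu\end{bmatrix},\qquad
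\vv a:=\begin{bmatrix}\vv a_0\\K^3\vv 1_{4h}\end{bmatrix},\qquad
\Gamma:=\begin{bmatrix}0&0\\K&0\\0&K^{-2}I_\nu\end{bmatrix}\in\R^{h\times(1+\nu)} .
\]
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the orthogonal complements of
\[
\mathcal U:=\R\vv a_0+\Gamma\widehat\cY\qquad\text{and}\qquad\mathcal V:=\R\vv a_0+\Gamma\widehat\cZ
\]
in $\R^h$. They are rational, and $\Pi_1\neq0$. With $\vv c:=\frac12(1,1,-1,-1)^\top$, define
\[
\Omega:=\begin{bmatrix}0&\vv c^\top\otimes\Pi_1\\\vv c\otimes\Pi_2&0\end{bmatrix},\qquad
M(Z):=\vv a\vv a^\top+(\Gamma Z\Gamma^\top\oplus0),\qquad N:=M(Z)+\Omega .
\]

All nonzero singular values of $\Omega$ equal $1$. Since the entries of $\vv c$ sum to zero, we have $\Omega^\top M(Z)=0$ and $M(Z)\Omega^\top=0$. The leading $2\times2$ block of $M(Z)$ has determinant $K^8$ and norm at most $3K^6$, so $\sigma_2(M(Z))\ge K^2/3\ge3$. Apart from its entry $K^2$, the matrix $\Gamma Z\Gamma^\top$ is $O(1/K)$, so $\sigma_3(M(Z))\le1$. It follows that $\sigma_3(N)=1$.

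The entries of $N$ with both indices in $\{3,\dots,h\}$ are the numbers $K^{-4}(1+Z_{ij})\ge0$. In every other position, $\vv a\vv a^\top$ is at least $K$ and each of the other two summands is at least $-1$. Thus $N\ge0$, and likewise $M(Z)\ge0$.

\emph{Solvable instances.} Put $Z':=\hat{\vv y}\hat{\vv z}^\top$, with $\vv y,\vv z$ from Lemma~\ref{lem:bilinear}. The matrix $M(Z')$ is nonnegative of rank $2$, so it lies in $\cN_2$ \cite{Thomas}. The difference $M(Z)-M(Z')$ has norm $O(1/K)$, and its row and column spaces are orthogonal to those of $\Omega$. Hence $\|N-M(Z')\|_2=1$, and $\delta_2(N)=1$.

\emph{Unsolvable instances.} Let $\omega:=K^{-22}$. We claim that no matrix $X$ satisfies
\begin{equation}\label{eq:near}
\rank X\le2,\qquad X\ge-\omega,\qquad\|N-X\|_2\le1+2\omega .
\end{equation}
This implies the first statement. It also implies the second, because for solvable instances Lemma~\ref{lem:pad} produces such an $X$, and \eqref{eq:near} can be checked in polynomial time.

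Suppose that $X$ satisfies \eqref{eq:near}, and let $\mathcal S$ be the span of the two leading right singular vectors of $M(Z)$. On $\mathcal S$, the matrix $N$ expands lengths by a factor of at least $3$. So $X$ is injective on $\mathcal S$, and $X\mathcal S$ is the whole range of $X$. For a unit vector $\vv x$ in the row space of $\Omega$, choose $\vv x'\in\mathcal S$ with $X\vv x'=X\vv x$. By orthogonality,
\[
1+9\|\vv x'\|_2^2\le\|N(\vv x-\vv x')\|_2^2\le(1+2\omega)^2(1+\|\vv x'\|_2^2)\le1+5\omega+4\|\vv x'\|_2^2 .
\]
Thus $\|\vv x'\|_2\le\sqrt\omega$, and $\|X\Omega^\top\Omega\|_2\le\sqrt\omega\,\|X\|_2=O(K^{-5})$. The same argument applies to the transposes. Consequently,
\[
\widetilde X:=(I-\Omega\Omega^\top)X(I-\Omega^\top\Omega)=X+O(K^{-5}).
\]

Let $Y$ be the leading $h\times h$ block of $\widetilde X$. Since $\Omega^\top\widetilde X=0$ and $\widetilde X\Omega^\top=0$, its columns lie in $\mathcal U$ and its rows in $\mathcal V$. Its entries differ from those of $N$ by at most $2$. Subtract from $Y$ the product of its first column and first row, divided by $Y_{11}$; this Schur complement step also appears in \cite{Vandaele}. The result $Y'$ has rank at most $1$, columns in $\mathcal U$, rows in $\mathcal V$, and zero first row and column. Also, $Y'_{22}=K^2+O(1)$. The vectors of $\mathcal U$ with zero first entry form the space $\Gamma\widehat\cY$, and similarly for $\mathcal V$. Therefore
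\[
Y'=\lambda\,\Gamma\hat{\vv y}\hat{\vv z}^\top\Gamma^\top\qquad\text{with}\qquad\vv y\in\cY,\quad\vv z\in\cZ,\quad\lambda=1+O(K^{-2}).
\]
For $1\le i,j\le\nu$ we obtain
\[
-O(K^{-5})\le Y_{i+2,j+2}=\frac{(K+O(1))(K+O(1))}{K^6+O(1)}+\lambda K^{-4}y_iz_j .
\]
Hence $y_iz_j\ge-1-O(1/K)\ge-1-\eta_0$, which contradicts Lemma~\ref{lem:bilinear}.
\end{proof}

\subsection{The other Schatten norms}

For $p=r=2$, the next theorem follows from the reduction in \cite{Vandaele}. To treat all $p$ we use densest cuts, as Aloise et al.\ \cite{ADHP} did for clustering. The main step is a stable form of the equality case in the variance bound of \cite{BD}, a bound which also appears as \cite[Theorem 2.4]{LNV}.

\begin{theorem}\label{th:schatten}
Fix $r\ge2$ and $p\in[1,\infty]$, and assume $\mathrm P\ne\mathrm{NP}$. Then rank-$r$ NMF in the Schatten $p$-norm has an FPTAS on nonnegative inputs outside $\cN_r$ if and only if $p=\infty$.
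\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, we need only consider $p<\infty$. Implied constants in this proof depend only on $p$.

Consider a simple graph on $n$ vertices, with $n$ large and Laplacian $0\preceq Q\preceq nI$. Let $\vv e:=\vv 1_n/\sqrt n$. A \emph{cut vector} is a unit vector $\vv f\perp\vv e$ whose entries take two values. If the two classes have $j$ and $n-j$ vertices and are joined by $a$ edges, then $\vv f^\top Q\vv f=na/(j(n-j))$. Let $\rho$ be the maximum of this quantity over all cut vectors. Computing $\rho$ is NP-hard, since it amounts to the uniform sparsest cut problem in the complementary unweighted graph \cite{BBPP}. Distinct numbers of the form $na/(j(n-j))$ differ by at least $16/n^3$, so it suffices to find $\rho$ up to $o(n^{-3})$.

Let $\bar p:=\max\{p,2\}$, and set
\[
s:=n^{-20},\qquad t:=n^{-\lceil30\bar p\rceil},\qquad B:=\vv e\vv e^\top+sQ,\qquad N:=I+tB .
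\]
Then $0\preceq B\preceq I$, and $N$ is nonnegative and nonsingular. Let $\Pi$ be an orthogonal projector of rank $2$. The nonzero squared singular values of $(I-\Pi)N$ are $n-2$ numbers $1+\mu_i$, with $0\le\mu_i\le3t$ and $\sum_i\mu_i=\tr\big((I-\Pi)(2tB+t^2B^2)\big)$. Hence
\begin{equation}\label{eq:phi}
\varphi(\Pi):=\|(I-\Pi)N\|_{(p)}^p=n-2+pt\,(\tr B-\tr\Pi B)+O(nt^2).
\end{equation}
For an optimal cut vector $\vv f_*$, the projector $\Pi_*:=\vv e\vv e^\top+\vv f_*\vv f_*^\top$ is nonnegative. Thus $\Pi_*N\in\cN_2$, and $\tr\Pi_*B=1+s\rho$. An FPTAS, used in Lemma~\ref{lem:pad} with $\omega=t^2$, would give in polynomial time a matrix $X\ge-t^2$ of rank at most $2$ with
\begin{equation}\label{eq:good}
\|N-X\|_{(p)}^p\le\varphi(\Pi_*)+O(nt^2).
\end{equation}
Compute a rational orthogonal projector $\Pi$ of rank $2$ with $\Pi X=X$. We show that $\tr\Pi B$ determines $\rho$.

With $Y:=\Pi N-X$ we have
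\[
(N-X)^\top(N-X)=N(I-\Pi)N+Y^\top Y .
\]
Let $\lambda_i'$ be the ordered eigenvalues of the left side, and $\lambda_i\in[0,4]$ those of $N(I-\Pi)N$. Then $\lambda'_i\ge\lambda_i$ and $\sum_i(\lambda_i'-\lambda_i)=\|Y\|_F^2$. In particular $\varphi(\Pi)\le\|N-X\|_{(p)}^p$, so \eqref{eq:phi} and \eqref{eq:good} give
\begin{equation}\label{eq:lower}
\tr\Pi B\ge1+s\rho-O(nt).
\end{equation}
They also give $\sum_i\big((\lambda_i')^{p/2}-\lambda_i^{p/2}\big)=O(nt)$. The $i$-th summand is at least a positive constant times $\min\{1,\lambda_i'-\lambda_i\}^{\bar p/2}$, by superadditivity if $p\ge2$ and by the mean value theorem if $p<2$. Therefore $\lambda_i'-\lambda_i=O((nt)^{2/\bar p})=O(n^{-59})$ and $\|Y\|_F=O(n^{-29})$. It follows that
\[
\Pi=X+Y-t\,\Pi B\ge-O(n^{-29}).
\]

Write $\Pi=\vv g\vv g^\top+\vv f\vv f^\top$, with $\vv f,\vv g$ orthonormal and $\vv f\perp\vv e$, and let $\alpha$ be the angle between $\vv g$ and $\vv e$. Since $Q\vv e=0$,
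\begin{equation}\label{eq:upper}
\tr\Pi B\le\cos^2\alpha+sn\sin^2\alpha+s\,\vv f^\top Q\vv f\le1-\tfrac12\sin^2\alpha+s\,\vv f^\top Q\vv f .
\end{equation}
Comparison with \eqref{eq:lower} shows that $\sin^2\alpha=O(n^{-19})$. As $\|\vv g\vv g^\top-\vv e\vv e^\top\|_2=|\sin\alpha|$, we get $\vv e\vv e^\top+\vv f\vv f^\top\ge-O(n^{-19/2})$. With $x:=-\min_if_i$ and $y:=\max_if_i$, this means $xy\le1/n+O(n^{-19/2})$. Hence
\[
\sum_i\min\{y-f_i,\ f_i+x\}^2\le\sum_i(y-f_i)(f_i+x)=nxy-1=O(n^{-17/2}).
\]
Round each $f_i$ to the nearer of $-x$ and $y$, project onto $\vv e^\perp$, and normalize. This produces a cut vector at distance $O(n^{-17/4})$ from $\vv f$, so $\vv f^\top Q\vv f\le\rho+O(n^{-13/4})$. By \eqref{eq:lower} and \eqref{eq:upper},
\[
(\tr\Pi B-1)/s=\rho+O(n^{-13/4}),
\]
which determines $\rho$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Our results concern complexity. The enumeration in Lemma~\ref{lem:cover} is far too expensive for practical use, even when $r=2$. It would be interesting to know whether, in that case, the parameter $A$ can be reduced to a few angles like those of \cite{LNV}, so that the cost becomes nearly linear in $mn$ and remains polynomial in $1/\eps$.

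Theorem~\ref{th:param} also suggests a local method: compute $A$ from the current factors as in the proof of Lemma~\ref{lem:majorant}, and then update $L$ and $R$ together by one convex program. Its convergence, and its performance compared with alternating methods, remain to be studied.

\begin{thebibliography}{99}\small

\bibitem{ADHP} D. Aloise, A. Deshpande, P. Hansen and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Mach. Learn.} 75 (2009), 245--248.

\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{Proc. STOC} 2012; arXiv:1111.0952.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM} 43 (1996), 1002--1045.

\bibitem{BMPVW} A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian and D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

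\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BD} R. Bhatia and C. Davis. A better bound on the variance. \emph{Amer. Math. Monthly} 107 (2000), 353--357.

\bibitem{BBPP} P. Bonsma, H. Broersma, V. Patel and A. Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. \emph{J. Discrete Algorithms} 14 (2012), 136--149.

\bibitem{CKMSW} D. Chistikov, S. Kiefer, I. Maru\v si\'c, M. Shirmohammadi and J. Worrell. Nonnegative matrix factorization requires irrationality. \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 285--307.

\bibitem{Gillis} N. Gillis. \emph{Nonnegative Matrix Factorization}. SIAM, 2020.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{LNV} E. Lindy, V. Noferini and P. Van Dooren. On rank-2 Nonnegative Matrix Factorizations and their variants. arXiv:2507.20612, 2025.

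\bibitem{Matsui} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9 (1996), 113--119.

\bibitem{Moitra} A. Moitra. An almost optimal algorithm for computing nonnegative rank. \emph{SIAM J. Comput.} 45 (2016), 156--173.

\bibitem{Musco} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{Proc. NIPS} 2015.

\bibitem{PanChen} V. Y. Pan and Z. Q. Chen. The complexity of the matrix eigenproblem. \emph{Proc. STOC} 1999.

\bibitem{PV} P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991), 15--22.

\bibitem{Scherer} C. W. Scherer. LPV control and full block multipliers. \emph{Automatica} 37 (2001), 361--375.

\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

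\bibitem{Thomas} L. B. Thomas. Rank factorization of nonnegative matrices (solution to Problem 73-14). \emph{SIAM Rev.} 16 (1974), 393--394.

\bibitem{Vandaele} A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

\bibitem{Vavasis92} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57 (1992), 279--311.

\bibitem{Vavasis09} S. A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20 (2009), 1364--1377.

\end{thebibliography}

\end{document}
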